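\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem*{repmain}{Proposition~\ref{prop:main}}
\newtheorem*{repcost}{Proposition~\ref{prop:cost}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Wz}{W_{k,\zeta}^k}

\title{An Elementary Proof of the Discretization Bound\\ for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous optimal transport problems are usually solved by discretizing their
marginals. Wang, Wang and Shafto bounded the entropy-regularized Wasserstein
error of the resulting plan, from both sides, by errors of the marginals.
However, their argument rests on the existence of dual potentials and on a
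regularity theorem for them. In this paper, we prove the bound without duality.
We mix an entropic plan with the product of its marginals and apply four
one-variable inequalities for the logarithm. The proof needs no smoothness,
covers arbitrary couplings on compact metric spaces, and gives an explicit
constant. An example on the unit interval shows that, among constants
independent of the transport problem, ours is optimal within a factor of two.
\end{abstract}

\section{Introduction}

Optimal transport (OT) asks for the cheapest way to couple two probability
measures \citep{villani2009,peyre2019}. In computations, the problem is
commonly regularized by entropy \citep{cuturi2013}, and continuous marginals
are replaced with discrete ones, obtained by sampling \citep{genevay2016} or by
quantization \citep{beugnot2021}.

\citet{wang2021} proposed to choose a small discretization of each marginal by
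minimizing an entropy-regularized Wasserstein distance. Their main theoretical
result, Proposition~2.1 of their paper, supports treating the two marginals
separately: it bounds the error of the transference plan by a constant times
the sum of the errors of the marginals. Their proof expresses three entropic
plans through dual potentials \citep{genevay2016} and controls the potentials
with a Sobolev estimate of \citet{genevay2019}. The estimate can be replaced by
the bounds of \citet{dimarino2020}, but one must still prove that the
potentials exist.

We give a proof that uses only the definition of an entropic plan as a
minimizer. In Sec.~\ref{sec:bound}, we fix notation and state the bound with an
explicit constant. In Sec.~\ref{sec:cost}, we reduce it to a comparison between
the entropic plan and the product coupling. In Sec.~\ref{sec:analysis}, we
examine the constant and compare the argument with the dual one. The whole
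proof is in Appendices~\ref{app:main} and~\ref{app:cost}.

\section{The Discretization Bound}
\label{sec:bound}

Let $(X,d_X)$ and $(Y,d_Y)$ be compact metric spaces. We write $\mathcal P(X)$
for the Borel probability measures on $X$, $\Pi(\mu,\nu)$ for the couplings of
$\mu$ and $\nu$, and $\langle g,\pi\rangle\coloneqq\int g\dd\pi$. The relative
entropy is $\KL(\pi\|P)\coloneqq\int f\log f\dd P\ge0$ if $\pi=fP$, and
$+\infty$ if $\pi$ has no density with respect to $P$. For a continuous cost
$c$ on $X\times Y$ and $\lambda>0$, the \emph{entropy-regularized OT (EOT)
plan} is
\begin{equation}\label{eq:eot}
\gamma_\lambda(\mu,\nu)\coloneqq\argmin_{\pi\in\Pi(\mu,\nu)}\
\langle c,\pi\rangle+\lambda\,\KL(\pi\|\mu\otimes\nu).
\end{equation}
As usual, this is well defined because $\Pi(\mu,\nu)$ is weakly compact and the
objective is lower semicontinuous, finite at $\mu\otimes\nu$, and strictly
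convex where finite.

Fix $k\ge1$ and $\zeta>0$. For probability measures $\sigma,\tau$ on a compact
metric space $(S,d_S)$, let $\pi_\zeta(\sigma,\tau)$ be the EOT plan with cost
$d_S^k$ and regularizer $\zeta$. The $k$-th power of the Wasserstein distance
and its regularized version are
\[
W_k^k(\sigma,\tau)\coloneqq\min_{\pi\in\Pi(\sigma,\tau)}\langle d_S^k,\pi\rangle,
\qquad
\Wz(\sigma,\tau)\coloneqq\langle d_S^k,\pi_\zeta(\sigma,\tau)\rangle .
\]
The entropy selects the plan but is not counted in the value, so $\Wz$ is the
\emph{sharp Sinkhorn} cost of \citet{luise2018}.\footnote{This is the
definition used in Section~3 and in the proofs of \citet{wang2021}.}

Following \citet{wang2021}, we give $Z=X\times Y$ any metric $d_Z$ for which
there is a constant $A$ with
\begin{equation}\label{eq:dz}
\max\{d_X^k(x,x'),\,d_Y^k(y,y')\}\le d_Z^k\big((x,y),(x',y')\big)
\le A\big(d_X^k(x,x')+d_Y^k(y,y')\big).
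\end{equation}
Such a metric induces the product topology, so $Z$ is compact.

\begin{prop}\label{prop:main}
Let $D=\max\{\diam X,\diam Y\}^k$ and $C_1=Ae^{D/\zeta}$. For all
$\mu,\mu'\in\mathcal P(X)$ and $\nu,\nu'\in\mathcal P(Y)$, and all
$\gamma\in\Pi(\mu,\nu)$ and $\gamma'\in\Pi(\mu',\nu')$,
\begin{equation}\label{eq:main}
\max\{W_k^k(\mu,\mu'),\,W_k^k(\nu,\nu')\}\le\Wz(\gamma,\gamma')
\le C_1\big[\Wz(\mu,\mu')+\Wz(\nu,\nu')\big].
\end{equation}
\end{prop}

The result of \citet{wang2021} is the case where $\mu'=\mu_m$ and $\nu'=\nu_n$
are supported on $m$ and $n$ points, $c$ is $\mathcal C^\infty$,
$\gamma=\gamma_\lambda(\mu,\nu)$ and $\gamma'=\gamma_\lambda(\mu_m,\nu_n)$.
They leave $C_1$ unspecified. The constant above does not depend on the
measures, on $m$ and $n$, on $c$, or on $\lambda$.

\section{Cost of the Entropic Plan}
\label{sec:cost}

The upper bound in \eqref{eq:main} is immediate if every entropic plan is
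replaced by a product coupling. Indeed, integrating the right half of
\eqref{eq:dz} against $\gamma\otimes\gamma'$ gives
\[
\langle d_Z^k,\gamma\otimes\gamma'\rangle
\le A\big[\langle d_X^k,\mu\otimes\mu'\rangle+\langle d_Y^k,\nu\otimes\nu'\rangle\big].
\]
It is therefore enough to know that this replacement changes the cost by a
bounded factor.

\begin{prop}\label{prop:cost}
Let $(S,d_S)$ be a compact metric space with $d_S^k\le D$. For all
$\sigma,\tau\in\mathcal P(S)$,
\begin{equation}\label{eq:cost}
e^{-D/\zeta}\,\langle d_S^k,\sigma\otimes\tau\rangle\le\Wz(\sigma,\tau)
\le\langle d_S^k,\sigma\otimes\tau\rangle .
\end{equation}
\end{prop}

The upper bound is the familiar test of \eqref{eq:eot} with the product
coupling. For the lower bound, we test with mixtures of
$\pi_\zeta(\sigma,\tau)$ and $\sigma\otimes\tau$. The idea is that a very cheap
plan must have a very small density on expensive pairs, and there the steep
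slope of $s\log s$ makes mixing gain more in entropy than it loses in cost.

Varying an entropy minimizer along a segment is a classical device
\citep{csiszar1975}. A related comparison of two EOT plans with the same
marginals and different costs underlies Proposition~3.12 of
\citet{eckstein2022}; here the second cost is zero. Our addition is the chain
of pointwise estimates (b)--(d) in Appendix~\ref{app:cost}, which turns the
variation into the multiplicative bound \eqref{eq:cost}. We do not know of an
earlier source for that chain.

\section{Analysis of the Bound}
\label{sec:analysis}

\subsection{An Example on the Constant}
\label{subsec:example}

Take $X=Y=[0,1]$ and $d_Z^k=d_X^k+d_Y^k$, so that $A=D=1$ and
Proposition~\ref{prop:main} gives $C_1=e^{1/\zeta}$. Suppose that some constant
$C$ can replace $C_1$ in \eqref{eq:main} for the EOT plans of all smooth costs
$c$, all $\lambda>0$ and all marginals. Two-point marginals then force
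\begin{equation}\label{eq:sharp}
C\ge\tfrac12\big(1+e^{1/\zeta}\big);
\end{equation}
see Appendix~\ref{app:example}. Thus $C_1$ cannot be halved.

\subsection{On the Limit of Large Discretizations}

By Proposition~\ref{prop:cost}, every discretization $\mu_m$ satisfies
\[
\Wz(\mu,\mu_m)\ge e^{-D/\zeta}\min_{x'\in X}\int_X d_X^k(x,x')\dd\mu(x),
\]
which is positive unless $\mu$ is a point mass. This is a form of the
well-known entropic bias \citep{feydy2019}. Hence, at fixed $\zeta$, the bound
\eqref{eq:main} compares two objectives, and does not by itself imply that the
plans converge as $m,n\to\infty$. The same is true of its original form. For
convergence, see the stability theorems of \citet{eckstein2022} and
\citet{deligiannidis2024}.

\subsection{Comparison with the Dual Argument}

We keep two steps of \citet{wang2021}: the projection that proves the lower
bound in \eqref{eq:main}, and the splitting of an integral against
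$\gamma\otimes\gamma'$ into two marginal integrals. The difference lies in the
passage between entropic plans and product couplings.

They write the density of an entropic plan as
$\exp((\alpha(z)+\beta(z')-d_Z^k(z,z'))/\zeta)$ and bound $\alpha,\beta$ by
Theorem~2 of \citet{genevay2019}. That theorem concerns $\mathcal C^\infty$
costs on compact subsets of $\mathbb R^d$, whereas the cost at this step is
$d_Z^k$, which need not be smooth even when $c$ is. Their final step also
requires lower bounds on the potentials of the two marginal problems. Both
points can be settled with a theorem of \citet{dimarino2020}: for a bounded
Borel cost $g$, optimal potentials exist and can be chosen with supremum norm
at most $\frac32\|g\|_\infty$.

This is the shortest route we know through earlier work. It gives
\eqref{eq:cost} with a larger exponent, and its main difficulty is inside the
existence theorem, which is proved by a compactness argument for the dual
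problem. The proof below needs no potentials, no formula for the density, and
no pointwise bound on it. It uses only that $\Pi(\sigma,\tau)$ is convex and
contains $\sigma\otimes\tau$.

\section{Conclusion}

We proved the discretization bound of Wang, Wang and Shafto by comparing an
entropic plan with its mixtures with the product coupling. The argument removes
duality and smoothness, applies to all couplings, and gives the constant
$Ae^{D/\zeta}$.

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{repmain}
Let $D=\max\{\diam X,\diam Y\}^k$. For all $\gamma\in\Pi(\mu,\nu)$ and
$\gamma'\in\Pi(\mu',\nu')$,
\[
\max\{W_k^k(\mu,\mu'),\,W_k^k(\nu,\nu')\}\stackrel{(i)}{\le}\Wz(\gamma,\gamma')
\stackrel{(ii)}{\le}Ae^{D/\zeta}\big[\Wz(\mu,\mu')+\Wz(\nu,\nu')\big].
\]
\end{repmain}

\begin{proof}
For (i), project $\pi_\zeta(\gamma,\gamma')$ by
$((x,y),(x',y'))\mapsto(x,x')$. The image is a coupling of $\mu$ and $\mu'$,
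and its cost is at most $\Wz(\gamma,\gamma')$ by the left half of
\eqref{eq:dz}. The same argument applies to $\nu$ and $\nu'$.

For (ii),
\begin{align*}
\Wz(\gamma,\gamma')
&\stackrel{(a)}{\le}\langle d_Z^k,\gamma\otimes\gamma'\rangle\\
&\stackrel{(b)}{\le}A\big[\langle d_X^k,\mu\otimes\mu'\rangle
   +\langle d_Y^k,\nu\otimes\nu'\rangle\big]\\
&\stackrel{(c)}{\le}Ae^{D/\zeta}\big[\Wz(\mu,\mu')+\Wz(\nu,\nu')\big].
\end{align*}
Here (a) is the upper bound of Proposition~\ref{prop:cost} on $Z$, (b) is the
right half of \eqref{eq:dz}, and (c) is the lower bound of
Proposition~\ref{prop:cost} on $X$ and on $Y$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cost}}
\label{app:cost}

\begin{repcost}
Let $(S,d_S)$ be a compact metric space with $d_S^k\le D$. For all
$\sigma,\tau\in\mathcal P(S)$,
\[
e^{-D/\zeta}\,\langle d_S^k,\sigma\otimes\tau\rangle\stackrel{(i)}{\le}\Wz(\sigma,\tau)
\stackrel{(ii)}{\le}\langle d_S^k,\sigma\otimes\tau\rangle .
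\]
\end{repcost}

\begin{proof}
Put $g=d_S^k$ and $P=\sigma\otimes\tau$. The plan $\pi=\pi_\zeta(\sigma,\tau)$
minimizes $F=\langle g,\cdot\rangle+\zeta\,\KL(\cdot\|P)$ on $\Pi(\sigma,\tau)$,
so
\[
\langle g,\pi\rangle\le F(\pi)\le F(P)=\langle g,P\rangle .
\]
This proves (ii), and shows that $\pi=fP$ with $f\log f\in L^1(P)$.

For (i), the case $D=0$ is trivial. Otherwise, dividing $g$ and $\zeta$ by $D$
leaves $\pi$ unchanged, so we may assume $D=1$. Let $\theta=e^{-1/\zeta}<1$.
For $t>0$, set
\[
u=\frac{f+t}{1+t},\qquad\text{so that}\qquad uP\in\Pi(\sigma,\tau)
\quad\text{and}\quad u-f=t(1-u).
\]
Since $u$ lies between $f$ and $1$ and is at least $t/(1+t)$, both $u\log u$
and $\log u$ are in $L^1(P)$. All integrals below are therefore finite. By
minimality of $\pi$,
\begin{align*}
0\le\frac{F(uP)-F(fP)}{t}
&\stackrel{(a)}{\le}\int(1-u)(g+\zeta\log u)\dd P\\
&\stackrel{(b)}{\le}\zeta\int g\,(1-u)\log\frac u\theta\dd P\\
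&\stackrel{(c)}{\le}\zeta(1-\theta)\int g\log\frac u\theta\dd P\\
&\stackrel{(d)}{\le}\zeta(1-\theta)\int g\Big(\frac u\theta-1\Big)\dd P .
\end{align*}
The four steps use $0\le g\le1$ and the following facts.
\begin{itemize}
\item[(a)] By convexity, $u\log u-f\log f\le(u-f)(1+\log u)$. Also
$\int(u-f)\dd P=0$.
\item[(b)] Since $(1-u)\log u\le0$, multiplying this term by $g$ can only
increase it. Then $g+\zeta g\log u=\zeta g\log(u/\theta)$.
\item[(c)] $(u-\theta)\log(u/\theta)\ge0$.
\item[(d)] $\log s\le s-1$.
\end{itemize}
Hence
\[
\theta\,\langle g,P\rangle\le\int gu\dd P
=\frac{\langle g,\pi\rangle+t\,\langle g,P\rangle}{1+t},
\]
and letting $t\to0$ gives (i).
\end{proof}

\section{Calculations for the Example}
\label{app:example}

We verify \eqref{eq:sharp}, which is not used in the proofs above. A coupling
of two uniform two-point measures puts mass $q/2$ on each off-diagonal pair and
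$(1-q)/2$ on each diagonal pair, for some $q\in[0,1]$. For a cost matrix
$(c_{ij})$, let $\Delta=\frac12(c_{12}+c_{21}-c_{11}-c_{22})$. With regularizer
$\eta$, the EOT objective equals $q\Delta+\eta[q\log q+(1-q)\log(1-q)]$ up to a
constant. It is minimized at
\begin{equation}\label{eq:q}
q=\frac1{1+e^{\Delta/\eta}}.
\end{equation}

Fix $0<\epsilon<\frac12$ and take
\[
\mu=\nu=\nu_2=\tfrac12(\delta_0+\delta_1),\qquad
\mu_2=\tfrac12(\delta_\epsilon+\delta_{1-\epsilon}),\qquad c(x,y)=p(x)\,y,
\]
where $p$ is a polynomial with $p(0)=p(1-\epsilon)=1$ and $p(\epsilon)=p(1)=0$.

\paragraph{The Plans.}
We have $\Delta=\frac12$ for $(\mu,\nu,c)$ and $\Delta=-\frac12$ for
$(\mu_2,\nu_2,c)$. Let $r=1/(1+e^{1/(2\lambda)})$. By \eqref{eq:q},
$\gamma_\lambda(\mu,\nu)$ gives mass $1-r$ to $\{(0,0),(1,1)\}$, and
$\gamma_\lambda(\mu_2,\nu_2)$ gives mass $1-r$ to
$\{(\epsilon,1),(1-\epsilon,0)\}$. These two sets are at distance $1-\epsilon$,
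and every coupling of the two plans gives their product mass at least $1-2r$.
Therefore
\[
\Wz\big(\gamma_\lambda(\mu,\nu),\gamma_\lambda(\mu_2,\nu_2)\big)
\ge(1-2r)(1-\epsilon)^k .
\]

\paragraph{The Marginals.}
With $\Delta_\epsilon=(1-\epsilon)^k-\epsilon^k$, formula \eqref{eq:q} gives
\[
\Wz(\mu,\mu_2)=\epsilon^k+\frac{\Delta_\epsilon}{1+e^{\Delta_\epsilon/\zeta}},
\qquad
\Wz(\nu,\nu_2)=\frac1{1+e^{1/\zeta}} .
\]
Insert these into the upper bound of \eqref{eq:main} with constant $C$, and let
$\lambda\to0$ and then $\epsilon\to0$. We obtain $1\le2C/(1+e^{1/\zeta})$,
which is \eqref{eq:sharp}.

\begin{thebibliography}{99}

\bibitem[Beugnot et~al.(2021)]{beugnot2021}
Beugnot, G., Genevay, A., Greenewald, K., and Solomon, J.
Improving approximate optimal transport distances using quantization.
In \emph{Uncertainty in Artificial Intelligence}, PMLR 161, pp.~290--300, 2021.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
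Csisz\'ar, I.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Cuturi(2013)]{cuturi2013}
Cuturi, M.
Sinkhorn distances: Lightspeed computation of optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Deligiannidis et~al.(2024)]{deligiannidis2024}
Deligiannidis, G., De~Bortoli, V., and Doucet, A.
Quantitative uniform stability of the iterative proportional fitting procedure.
\emph{Annals of Applied Probability}, 34, 2024.

\bibitem[Di~Marino \& Gerolin(2020)]{dimarino2020}
Di~Marino, S. and Gerolin, A.
An optimal transport approach for the Schr\"odinger bridge problem and
convergence of Sinkhorn algorithm.
\emph{Journal of Scientific Computing}, 85, 2020. arXiv:1911.06850.

\bibitem[Eckstein \& Nutz(2022)]{eckstein2022}
Eckstein, S. and Nutz, M.
Quantitative stability of regularized optimal transport and convergence of
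Sinkhorn's algorithm.
\emph{SIAM Journal on Mathematical Analysis}, 54(6), 2022. arXiv:2110.06798.

\bibitem[Feydy et~al.(2019)]{feydy2019}
Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A., and
Peyr\'e, G.
Interpolating between optimal transport and MMD using Sinkhorn divergences.
In \emph{Artificial Intelligence and Statistics}, 2019.

\bibitem[Genevay et~al.(2016)]{genevay2016}
Genevay, A., Cuturi, M., Peyr\'e, G., and Bach, F.
Stochastic optimization for large-scale optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Genevay et~al.(2019)]{genevay2019}
Genevay, A., Chizat, L., Bach, F., Cuturi, M., and Peyr\'e, G.
Sample complexity of Sinkhorn divergences.
In \emph{Artificial Intelligence and Statistics}, 2019. arXiv:1810.02733.

\bibitem[Luise et~al.(2018)]{luise2018}
Luise, G., Rudi, A., Pontil, M., and Ciliberto, C.
Differential properties of Sinkhorn approximation for learning with Wasserstein
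distance.
In \emph{Advances in Neural Information Processing Systems}, 2018.
arXiv:1805.11897.

\bibitem[Peyr\'e \& Cuturi(2019)]{peyre2019}
Peyr\'e, G. and Cuturi, M.
Computational optimal transport.
\emph{Foundations and Trends in Machine Learning}, 11(5--6):355--607, 2019.

\bibitem[Villani(2009)]{villani2009}
Villani, C.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wang et~al.(2021)]{wang2021}
Wang, J., Wang, P., and Shafto, P.
Efficient discretizations of optimal transport. arXiv:2102.07956, 2021.

\end{thebibliography}

\end{document}
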